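# A Selection Rule for the Knots of Hybrid Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which periodic hybrid splines are the unique solution of an inverse problem with multiple generalized total-variation regularization, for some choice of weights and of finitely many measurements. The operators are scale-invariant and have distinct positive orders. The measurements are weak\*-continuous, and smooth if two orders differ by less than one. The answer is a local rule: whenever two knots coincide, their phases must differ by less than $\pi/2$ times the difference of their orders. We also prove exact and stable recovery from the Fourier coefficients up to frequency $N$, with weights that do not depend on the signal. A separation of order $1/N$ is assumed only between knots that the rule forbids to coincide. For ordinary derivatives, the rule also holds on the real line. It says that the jumps $J_n$ of the successive derivatives satisfy $J_nJ_{n+1}=0$ and $J_nJ_{n+2}\le0$ at every point.**

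***Index Terms*—Inverse problems, total variation, hybrid splines, super-resolution, maximum principle.**

## I. Introduction

Signals that combine several kinds of singularities are naturally described by a union of dictionaries. Debarre, Aziznejad, and Unser [1] developed this idea in the continuous domain. They reconstruct a signal from data $\mathbf y\in\mathbb R^M$ by solving

$$\min_f\ \|\boldsymbol\nu(f)-\mathbf y\|_2^2+\lambda\mathcal R(f),\tag{1}$$

where $\boldsymbol\nu$ is linear, $\lambda>0$, and $\mathcal R(f)$ is the least value of $\sum_i\alpha_i\|\mathrm L_if_i\|_{\mathcal M}$ over all splittings $f=\sum_if_i$. By their representer theorem, (1) has a solution that is a *hybrid spline*, that is, a sum of $\mathrm L_i$-splines.

We ask the converse question: which hybrid splines can Problem (1) single out? One might expect all of them, since the measurements and the weights $\alpha_i$ can be tailored to the target. This is false, and we describe the exceptions exactly.

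### A. Representation and Recovery of Splines

Representer theorems are available for one operator [2], for sums of Banach spaces [3], and for periodic functions [4], [5]. They give the form of a solution but do not say when it equals the measured signal. For a single dictionary, such guarantees come from dual certificates, both for spikes [6], [7] and for splines [8]. No recovery guarantee is claimed in [1].

The closest result for mixtures is that of Li and Chi [9]. They separate two spike trains without assuming any distance between spikes of different trains. However, they need the Fourier coefficients of the point-spread functions to have independent random phases. Spline dictionaries are deterministic and coherent, so this approach does not apply to them.

The pair $(\mathrm D,\mathrm D^2)$ gives the infimal convolution of Chambolle and Lions [10], which coincides on an interval with the second-order total generalized variation [11]. Iglesias and Walter [12] found its extreme points. Their optimality conditions [12, Theorem 3] already contain the simplest case of our obstruction, namely, that a jump and a kink cannot be certified at the same point. We know of no earlier characterization for general families of operators. The obstruction is specific to the convex formulation, since algebraic methods can recover arbitrary piecewise polynomials from noiseless data [13].

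### B. A Rule for Coinciding Knots

We attach a phase to each knot and call two knots *compatible* when their phases differ by less than $\pi/2$ times the difference of their orders. In the periodic, scale-invariant setting of Section II, we prove the following.

- A hybrid spline is the unique solution of (1) for some weights, admissible measurements, and data if and only if its coinciding knots are compatible (Theorem 1).
- One choice of weights, $\alpha_i=\kappa_iN^{-\gamma_i}$ for the operator of order $\gamma_i$, recovers from $2N+1$ Fourier measurements every hybrid spline whose incompatible knots are $C_0/N$ apart. The stability estimate remains uniform when compatible knots collide (Theorem 2).

The constants depend only on the operators. We do not compute them.

Necessity rests on the positive maximum principle for generators of Lévy processes [14]. The main difficulty is to show that there is no other obstruction, however many orders meet at a point. We use a fixed-point argument of Krein–Rutman type [15] to reduce any obstruction to a scale-invariant one, which we then exclude with the Mellin transform. The correction of certificates by interpolation follows [7], and the passage from certificates to stability follows [16], [17].

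### C. Outline

Section II states the selection rule, and Section III treats Fourier measurements. Section IV specializes the results to the derivative operators of [1]. The proofs are in the Appendix.

## II. Continuous-Domain Inverse Problem

### A. Definitions and Notations

Signals are real distributions on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $\hat f[k]=\langle f,\mathrm e^{-\mathrm jk\cdot}\rangle$. We fix $Q$ operators with frequency responses

$$\hat L_i(\omega)=|\omega|^{\gamma_i}\mathrm e^{\mathrm j\theta_i\operatorname{sgn}\omega},\qquad0<\gamma_1<\dots<\gamma_Q.\tag{2}$$

These are the scale-invariant operators of [18]. The choice $\theta_i=\pi\gamma_i/2$ gives $\mathrm D^{\gamma_i}$, and $\theta_i=0$ gives the fractional Laplacian $|\mathrm D|^{\gamma_i}$. The operator $\mathrm L_i^{-1}$ removes the mean and divides the other Fourier coefficients by $\hat L_i(k)$. The periodic Green's function is $\rho_i=\mathrm L_i^{-1}\delta$.

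The search space $\mathcal X$ consists of the signals $f=c+\sum_i\mathrm L_i^{-1}w_i$, where $c\in\mathbb R$ and the $w_i$ are real Radon measures. We call $(w_i)$ a *decomposition* of $f$. For weights $\alpha_i>0$, we set

$$\mathcal R(f)=\min\Big\{\sum_{i=1}^Q\alpha_i\|w_i\|_{\mathcal M}:(w_i)\text{ is a decomposition of }f\Big\}.\tag{3}$$

A decomposition is *optimal* if it attains this minimum. As on the real line, the masses $w_i(\mathbb T)$ are unconstrained. The convention of [4], [5], in which they vanish, is covered by the remark in Appendix A.

A linear map $\boldsymbol\nu:\mathcal X\to\mathbb R^M$ is *weak\*-continuous* if $\boldsymbol\nu(\mathrm L_i^{-1}w)=\int\mathbf g_i\,\mathrm dw$ for continuous functions $\mathbf g_i:\mathbb T\to\mathbb R^M$. If all the differences $\gamma_{i+1}-\gamma_i$ are at least one, every such map is called *admissible*. Otherwise, we also require that its components be pairings with $C^\infty$ functions.

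*Definition 1 (Hybrid splines):* A hybrid spline is a signal

$$s=c+\sum_{i=1}^Q\sum_{x\in X_i}a_{i,x}\,\rho_i(\cdot-x),\tag{4}$$

where the sets $X_i$ are finite and $a_{i,x}\ne0$. Its *spline decomposition* is $w_i=\sum_xa_{i,x}\delta_x$. Its *knots* are the triples $(i,\epsilon,x)$ with $x\in X_i$ and $\epsilon=\operatorname{sgn}a_{i,x}$. Such a knot has *order* $\gamma_i$ and *phase* $u=\epsilon\,\mathrm e^{-\mathrm j\theta_i}$.

A knot thus contributes $|a_{i,x}|\,u\,k^{-\gamma_i}\mathrm e^{-\mathrm jkx}$ to $\hat s[k]$ for $k\ge1$.

*Definition 2 (Compatibility):* Two knots of orders $\gamma,\gamma'$ and phases $u,u'$ are compatible if

$$|\operatorname{Arg}(u'\bar u)|<\frac\pi2\,|\gamma'-\gamma|,\tag{5}$$

where $\operatorname{Arg}\in(-\pi,\pi]$. We denote by $\Delta(s)$ the least distance between two distinct incompatible knots of $s$, with $\Delta(s)=2\pi$ if there is no such pair.

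Knots of the same order are never compatible. Table I spells out (5) for two standard families.

**TABLE I. Compatible signs for knots whose orders differ by $r$**

| Operators | $0<r\le1$ | $1<r\le2$ | $r>2$ |
|---|---|---|---|
| $\mathrm D^\gamma$ | none | opposite | all |
| $\lvert\mathrm D\rvert^\gamma$ | equal | equal | all |

The noiseless counterpart of (1) is

$$\min_{f\in\mathcal X}\mathcal R(f)\quad\text{s.t.}\quad\boldsymbol\nu(f)=\boldsymbol\nu(s).\tag{6}$$

We call a solution *sparse* if it is a hybrid spline whose spline decomposition is optimal. The next proposition collects standard facts.

*Proposition 1:* Let $\boldsymbol\nu$ be weak\*-continuous and let $s$ be a hybrid spline.

1) The minimum in (3) is attained, and the representation (4) is unique.
2) Problem (6) has a sparse solution.
3) If $s$ is a sparse solution of (6), then there are continuous zero-mean functions $\eta_i$ such that $|\eta_i|\le\alpha_i$, $\eta_i(x)=\epsilon\alpha_i$ at every knot $(i,\epsilon,x)$, and
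$$k^{\gamma_i}\mathrm e^{-\mathrm j\theta_i}\hat\eta_i[k]\ \text{ is independent of }i\text{ for each }k\ge1.\tag{7}$$
4) The signal $s$ is the unique solution of (6) if and only if it is the unique solution of (1) for some $\mathbf y$ and $\lambda$.

The proof is in Appendix A.

### B. Converse Representer Theorem

*Theorem 1 (Selection rule):* For operators of the form (2) and a hybrid spline $s$, the following are equivalent.

1) The signal $s$ is the unique solution of (1) for some weights, some admissible $\boldsymbol\nu$, and some $\mathbf y$ and $\lambda$.
2) The signal $s$ is a sparse solution of (6) for some weights and some admissible $\boldsymbol\nu$.
3) Any two distinct knots of $s$ at the same location are compatible, that is, $\Delta(s)>0$.

The proof is in Appendix B. We make three observations.

- The rule depends on neither the sizes of the amplitudes nor the operators that $s$ does not use.
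- Only pairs of knots matter. Three or more coinciding knots create no further obstruction.
- The strictness of (5) is essential. For ordinary derivatives, every forbidden coincidence is a case of equality.

## III. Recovery From Fourier Measurements

### A. Exact and Stable Recovery

Let $\boldsymbol\nu_N$ list the pairings with an orthonormal basis of the real trigonometric polynomials of degree at most $N$. Given $s$ as in (4), let $I_x=[x-1/N,x+1/N]$ and $d_i(t)=\min(1,N\operatorname{dist}(t,X_i))$, with $\operatorname{dist}(t,\emptyset)=\infty$. We measure the error of a decomposition $(w_i')$ by

$$\mathcal E(w')=\sum_{i=1}^QN^{-\gamma_i}\Big(\int d_i^2\,\mathrm d|w_i'|+\sum_{x\in X_i}|w_i'(I_x)-a_{i,x}|\Big).\tag{8}$$

The first term measures misplaced mass and the second measures amplitude errors.

*Theorem 2 (Uniform recovery):* There are positive constants $\kappa_1,\dots,\kappa_Q,C_0,C_1$, depending only on the operators (2), with the following property. Let $N\ge1$, let $\alpha_i=\kappa_iN^{-\gamma_i}$ and $\boldsymbol\nu=\boldsymbol\nu_N$, and let $s$ be any hybrid spline with $\Delta(s)\ge C_0/N$.

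1) The signal $s$ is the unique solution of (6), and its spline decomposition is its only optimal decomposition.
2) If $\|\mathbf y-\boldsymbol\nu_N(s)\|_2\le\lambda$, then every optimal decomposition $(w_i')$ of every solution of (1) satisfies $\mathcal E(w')\le C_1\lambda$.

The proof is in Appendix D. The constants are independent of the number of knots and of the distances between compatible knots.

### B. Certificates for Clusters of Knots

We build certificates on $\mathbb R$ and then periodize them. Let $\mathcal V$ be the space of real Schwartz functions with $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. Let $\mathrm I_i$ be the multiplier $1/\overline{\hat L_i}$, which is the adjoint of $\mathrm L_i^{-1}$, and let $\mathrm I_0$ be the identity.

A *cluster* is a nonempty set of pairwise compatible knots located in $\mathbb R$. It has at most one knot of each order.

*Definition 3 (Certificate):* Let $X$ be a set of knots in $\mathbb R$, let $X_i$ be the locations of those of order $\gamma_i$, and let $B\ge2$. A function $\varphi\in\mathcal V$ is an $(\boldsymbol\alpha,B)$-certificate for $X$ if:

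- **(C1)** its spectrum lies in $\{1/B\le|\omega|\le B\}$;
- **(C2)** $|(\mathrm I_i\varphi)^{(l)}(t)|\le B\sum_x(1+|t-x|)^{-2}$ for $0\le i\le Q$ and $0\le l\le3$, where the sum runs over the knots of $X$;
- **(C3)** $\mathrm I_i\varphi(x)=\epsilon\alpha_i$ at every knot $(i,\epsilon,x)$, and
$$|\mathrm I_i\varphi(t)|\le\alpha_i-B^{-1}\min(1,\operatorname{dist}(t,X_i))^2\qquad(t\in\mathbb R,\ 1\le i\le Q).$$

The core of the argument is the following lemma, proved in Appendix C.

*Lemma 1:* Every cluster whose knots all lie at the origin has an $(\boldsymbol\alpha,B)$-certificate for some $\boldsymbol\alpha$ and $B$.

## IV. Applications to Derivative Operators

In this section, $\mathrm L_i=\mathrm D^{\gamma_i}$ with integer orders.

### A. Piecewise Polynomials

For a piecewise polynomial $s$ with finitely many pieces, let $J_n(x)=s^{(n)}(x^+)-s^{(n)}(x^-)$. Only one derivative of $\rho_i$ jumps, namely that of order $\gamma_i-1$, and it jumps by one. Hence $s$ is a hybrid spline exactly when $J_n\equiv0$ for all $n\notin\{\gamma_1-1,\dots,\gamma_Q-1\}$, and then $a_{i,x}=J_{\gamma_i-1}(x)$.

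We also consider the original setting of [1], in which $f=\sum_if_i$ on $\mathbb R$ and $w_i=\mathrm D^{\gamma_i}f_i\in\mathcal M(\mathbb R)$. There, the measurements are weak\*-continuous on each native space [2]. We take the boundary functionals of these spaces in the Schwartz class, so that Schwartz functions are valid measurements. The amplitudes of a hybrid spline are again its jumps.

*Corollary 1:* On $\mathbb T$ or on $\mathbb R$, a hybrid spline with finitely many knots is the unique solution of (1) for some weights, weak\*-continuous measurements, $\mathbf y$, and $\lambda$ if and only if

$$J_n(x)J_{n+1}(x)=0\quad\text{and}\quad J_n(x)J_{n+2}(x)\le0\qquad\text{for all }n\text{ and }x.\tag{9}$$

The proof is in Appendix E. The two pairs of operators in the experiments of [1] therefore behave differently.

- With $(\mathrm D,\mathrm D^2)$, a piecewise-linear signal whose slope changes across a jump is never the unique solution.
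- With $(\mathrm D,\mathrm D^4)$, every hybrid spline is attainable. In the periodic case, Theorem 2 applies with $\alpha_2/\alpha_1\propto N^{-3}$, however close the jumps are to the cubic knots.

### B. Limits of Recovery

*Proposition 2:* Consider Problem (6) on $\mathbb T$, with derivatives of integer orders, $\boldsymbol\nu=\boldsymbol\nu_N$, and arbitrary weights.

1) In a sparse solution, incompatible knots of different orders are at least $\pi/(2N)$ apart. Knots of the same order and opposite signs are at least $\pi/N$ apart.
2) Suppose that $s$ has $K$ knots and violates (9). Then every sparse solution has more than $N/(\gamma_Q-\gamma_1+1)-K$ knots.

The proof is in Appendix F. For these operators, the separation in Theorem 2 is thus necessary up to the constant, except between knots of the same order and the same sign, for which we claim no lower bound. Moreover, a single forbidden coincidence forces the number of reconstructed knots to grow linearly with the number of measurements.

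## V. Conclusion

For scale-invariant operators and admissible measurements, the periodic hybrid splines that convex regularization can single out are described by one inequality on pairs of coinciding knots. The same inequality identifies pairs of knots that need no separation for stable recovery from Fourier data. Explicit values of the constants remain to be found. So does the rule for nonsmooth measurements when two orders differ by less than one.

## Appendix

### A. Proof of Proposition 1

*Item 1.* The decompositions of $f$ form a weak\*-closed set, since they are defined by conditions on Fourier coefficients. The minimum is attained by weak\* compactness and lower semicontinuity.

Suppose that finitely supported measures $w_i$, not all zero, decompose the zero signal. Since the orders are distinct, the first nonzero $w_i$ satisfies $\hat w_i[k]\to0$. This is impossible, because the Cesàro means of $|\hat w_i[k]|^2$ tend to the sum of its squared amplitudes.

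*Item 2.* The tuples $(w_i)$ with $\sum_i\int\mathbf g_i\,\mathrm dw_i\in\boldsymbol\nu(s)+\mathbb R\boldsymbol\nu(1)$ form a nonempty weak\*-closed set. One of them therefore has minimal cost $m$. Its vector $\sum_i\int\mathbf g_i\,\mathrm dw_i$ lies in $m$ times the convex hull of the compact set $\{\pm\mathbf g_i(x)/\alpha_i\}\subset\mathbb R^M$. Writing it as a finite convex combination gives a feasible, finitely supported tuple of cost at most $m$.

*Item 3.* The function $\mathbf z\mapsto\inf\{\mathcal R(f):\boldsymbol\nu(f)=\mathbf z\}$ is finite and sublinear on the finite-dimensional space $\boldsymbol\nu(\mathcal X)$. Let $\mathbf p$ be a subgradient at $\boldsymbol\nu(s)$ and set $\ell=\mathbf p^T\boldsymbol\nu$. Whenever $s$ solves (6), we have

$$\ell\le\mathcal R,\qquad\ell(s)=\mathcal R(s).\tag{10}$$

Set $\eta_i(x)=\ell(\rho_i(\cdot-x))=\mathbf p^T\mathbf g_i(x)$. This function has zero mean because $\mathrm L_i^{-1}1=0$, and $|\eta_i|\le\alpha_i$ by (10). If $s$ is sparse, then $\sum a_{i,x}\eta_i(x)=\sum\alpha_i|a_{i,x}|$, which fixes the values at the knots. Finally, $\ell(f)=\int\eta_i\,\mathrm L_if$ for every $i$ and every zero-mean trigonometric polynomial $f$. This gives (7).

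*Item 4.* The data term of (1) is constant on the feasible set of (6), which proves one direction. For the other, take $\mathbf y=\boldsymbol\nu(s)+\lambda\mathbf p/2$. By (10), the cost of $f$ in (1) exceeds that of $s$ by

$$\|\boldsymbol\nu(f-s)\|_2^2+\lambda(\mathcal R(f)-\ell(f)).$$

This quantity is nonnegative and vanishes only at solutions of (6). ∎

*Remark:* Theorems 1 and 2 remain true if $w_i(\mathbb T)=0$ is imposed in (3) and (4). In Item 2, one appends the $Q$ masses to the measurement vector. In Item 3, (10) bounds the oscillation of $\mathbf p^T\mathbf g_i$ by $2\alpha_i$, and one adds a constant to obtain $|\eta_i|\le\alpha_i$. Appendix B uses the zero mean only to know that $\eta_i$ is nonconstant when $X_i\neq\emptyset$. This now holds because $w_i$ has knots of both signs. Appendix D is unchanged.

### B. Proof of Theorem 1

The implication 1) ⇒ 2) follows from Items 4 and 2 of Proposition 1. The implication 3) ⇒ 1) follows from Theorem 2 with $N$ large and from Item 4. It remains to prove 2) ⇒ 3).

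Let $\mathrm A_{\beta,\vartheta}$ be the multiplier $|k|^\beta\mathrm e^{\mathrm j\vartheta\operatorname{sgn}k}$, taken to be zero at $k=0$.

*Lemma 2 (Maximum principle):* Let $0\le\beta\le2$ and $|\vartheta|\le\frac\pi2\min(\beta,2-\beta)$. Let $v\in C(\mathbb T)$ be nonconstant with a global maximum at $0$, and assume that $\mathrm A_{\beta,\vartheta}v$ is continuous. Then $\mathrm A_{\beta,\vartheta}v(0)\ge0$. The inequality is strict if $\beta=0$, or if $\beta<1$ and $v$ is smooth.

*Proof:* For $\beta=0$, the operator subtracts the mean and the claim is clear.

For $\beta>0$ and $t>0$, the function $\exp(-t|\omega|^\beta\mathrm e^{\mathrm j\vartheta\operatorname{sgn}\omega})$ is the Fourier transform of a strictly stable probability law [19]. Convolution with this law is a positive contraction $\mathrm P_t$ of $C(\mathbb T)$, which tends strongly to the identity as $t\to0$. Comparing Fourier coefficients gives $v-\mathrm P_tv=\int_0^t\mathrm P_\tau\mathrm A_{\beta,\vartheta}v\,\mathrm d\tau$. Hence

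$$\mathrm A_{\beta,\vartheta}v(0)=\lim_{t\to0}\frac{v(0)-\mathrm P_tv(0)}t\ge0.$$

For $0<\beta<1$ and $\omega>0$, we have

$$\int_0^\infty\frac{1-\mathrm e^{\pm\mathrm j\omega t}}{t^{1+\beta}}\,\mathrm dt=\frac{\Gamma(1-\beta)}\beta\,\omega^\beta\mathrm e^{\mp\mathrm j\pi\beta/2}.\tag{11}$$

The number $\mathrm e^{\mathrm j\vartheta}$ is a nonnegative combination of $\mathrm e^{\pm\mathrm j\pi\beta/2}$. For smooth $v$, the value $\mathrm A_{\beta,\vartheta}v(0)$ is therefore a nontrivial nonnegative combination of

$$S_\beta^\pm v=\int_0^\infty\frac{v(0)-v(\pm t)}{t^{1+\beta}}\,\mathrm dt.\tag{12}$$

Both integrals are positive because $v$ is periodic and nonconstant. ∎

Suppose that a sparse solution has incompatible knots $(i,\epsilon,0)$ and $(i',\epsilon',0)$, with phases $u,u'$ and $r=\gamma_{i'}-\gamma_i>0$. Let $\phi=\operatorname{Arg}(u'\bar u)$. Then $|\phi|\ge\pi r/2$, so that $r\le2$.

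By Proposition 1, the functions $v_1=\epsilon\eta_i$ and $v_2=\epsilon'\eta_{i'}$ are continuous, nonconstant, and maximal at $0$. If $r<1$, they are smooth by admissibility. By (7), $\hat v_1[k]=k^r\mathrm e^{\mathrm j\phi}\hat v_2[k]$ for $k\ge1$.

Set $\beta_1=\max(0,1-r)\in[0,1)$ and $\beta_2=\beta_1+r\in[1,2]$. We have

$$\tfrac\pi2\beta_1+\tfrac\pi2(2-\beta_2)=\pi-\tfrac\pi2r\ge\pi-|\phi|.$$

We can therefore choose $|\vartheta_1|\le\frac\pi2\beta_1$ and $|\vartheta_2|\le\frac\pi2(2-\beta_2)$ with $\mathrm e^{\mathrm j(\vartheta_1+\phi)}=-\mathrm e^{\mathrm j\vartheta_2}$. It follows that

$$\mathrm A_{\beta_1,\vartheta_1}v_1=-\mathrm A_{\beta_2,\vartheta_2}v_2.$$

The left side is continuous, because either $\beta_1=0$ or $v_1$ is smooth. By Lemma 2, the left side is positive at $0$ and the right side is nonpositive there. This is a contradiction. ∎

### C. Proof of Lemma 1

Let the knots be $(i,\epsilon_i,0)$, $i\in P$, with phases $u_i$. For $\varphi\in\mathcal V$, write

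$$v_i(t)=\epsilon_i\mathrm I_i\varphi(t)=\frac1\pi\operatorname{Re}\int_0^\infty\bar u_i\,\hat\varphi(\omega)\,\omega^{-\gamma_i}\mathrm e^{\mathrm j\omega t}\,\mathrm d\omega.\tag{13}$$

Let $\mathcal V_0$ be the subspace on which $v_i'(0)=0$ for all $i\in P$.

*1) Reduction to a Positivity Problem:* Consider the compact space $Z=P\times\{1,2\}\times(\mathbb R\cup\{\infty\})$. Define $\mathrm T:\mathcal V_0\to C(Z)$ by

$$\mathrm T\varphi(i,1,t)=(1+t^{-2})(v_i(0)-v_i(t)),\qquad\mathrm T\varphi(i,2,t)=v_i(0)+v_i(t).$$

The first expression equals $-v_i''(0)/2$ at $t=0$, and both equal $v_i(0)$ at $t=\infty$.

If $\mathrm T\varphi\ge\mu_0>0$ on $Z$, then $|v_i(t)|\le v_i(0)-\mu_0t^2/(1+t^2)$. In that case, $\varphi$ is a certificate for $B$ large, with $\alpha_i=v_i(0)$ for $i\in P$ and $\alpha_i=\|\mathrm I_i\varphi\|_\infty+1$ for $i\notin P$.

Assume by contradiction that $\mathrm T\mathcal V_0$ contains no strictly positive function. By the Hahn–Banach theorem, the set $\Pi$ of probability measures on $Z$ that annihilate $\mathrm T\mathcal V_0$ is nonempty. It is also convex and weak\*-compact.

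*2) Existence of a Scale-Invariant Obstruction:* For $b>0$, define positive operators on $C(Z)$ by

$$\mathrm U_bF(i,1,t)=b^{2-\gamma_i}\frac{1+t^2}{1+b^2t^2}F(i,1,bt),\qquad\mathrm U_bF(i,2,t)=b^{-\gamma_i}F(i,2,bt).$$

They form a strongly continuous group and satisfy $\mathrm U_b\mathrm T\varphi=\mathrm T\{\varphi(b\,\cdot)\}$. Since $\mathcal V_0$ is invariant under dilations, $\mu\mapsto\mathrm U_2^*\mu/\langle\mu,\mathrm U_21\rangle$ is a weak\*-continuous map of $\Pi$ into itself. The Schauder–Tychonoff theorem gives $\tilde\mu\in\Pi$ and $c\in\mathbb R$ such that $\mathrm U_2^*\tilde\mu=2^{-c}\tilde\mu$.

The map $b\mapsto b^c\mathrm U_b^*\tilde\mu$ is unchanged when $b$ is doubled. Hence $\mu=\int_1^2b^c\mathrm U_b^*\tilde\mu\,\mathrm db/b$ is a finite, nonzero, positive measure that annihilates $\mathrm T\mathcal V_0$ and satisfies

$$\mathrm U_b^*\mu=b^{-c}\mu\qquad\text{for all }b>0.\tag{14}$$

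*3) Form of the Obstruction:* Set $\beta_i=\gamma_i-c$. Each copy of $\mathbb R\cup\{\infty\}$ splits into two fixed points and two open half-lines, and (14) holds on each piece.

- At $(i,1,0)$, the operator $\mathrm U_b$ multiplies by $b^{2-\gamma_i}$, so an atom requires $\beta_i=2$. At the other fixed points it multiplies by $b^{-\gamma_i}$, so an atom requires $\beta_i=0$.
- On a half-line of the second copy, (14) says that $|t|^{\beta_i}\mathrm d\mu$ is invariant under dilations. Thus $\mathrm d\mu$ is a multiple of $|t|^{-1-\beta_i}\mathrm dt$. The multiple is zero because $\mu$ is finite.
- On a half-line of the first copy, the same reasoning shows that $(1+t^{-2})\mathrm d\mu$ is a multiple of $|t|^{-1-\beta_i}\mathrm dt$. Since $\mu$ is finite, the multiple is zero unless $0<\beta_i<2$.

On $\mathcal V_0$, the functional $\varphi\mapsto\int\mathrm T\varphi\,\mathrm d\mu$ is therefore a nontrivial nonnegative combination of

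$$v_i(0)\ \ (\beta_i=0),\qquad S^\pm_{\beta_i}v_i\ \ (0<\beta_i<2),\qquad-v_i''(0)\ \ (\beta_i=2),\tag{15}$$

where $S_\beta^\pm$ is given by (12). To reach a contradiction, it suffices to find $\varphi\in\mathcal V_0$ for which all the quantities in (15) are positive.

*4) Exclusion of the Obstruction:* Introduce the entire function $m(z)=\frac1\pi\int_0^\infty\hat\varphi(\omega)\omega^{-z}\,\mathrm d\omega$. By (13),

$$v_i(0)=\operatorname{Re}\big(\bar u_im(\gamma_i)\big),\quad v_i'(0)=-\operatorname{Im}\big(\bar u_im(\gamma_i-1)\big),\quad-v_i''(0)=\operatorname{Re}\big(\bar u_im(\gamma_i-2)\big).$$

For $0<\beta<1$, (11) gives

$$\frac\beta{\Gamma(1-\beta)}S_\beta^\pm v_i=\operatorname{Re}\big(\mathrm e^{\mp\mathrm j\pi\beta/2}\,\bar u_i\,m(\gamma_i-\beta)\big).\tag{16}$$

If $v_i'(0)=0$, both sides are real-analytic on $(0,2)$, so (16) holds on that interval.

By compatibility, there is a function $\Phi:\mathbb R\to\mathbb R$ with Lipschitz constant less than $\pi/2$ and $\mathrm e^{\mathrm j\Phi(\gamma_i)}=u_i$ for $i\in P$. Indeed, we interpolate linearly between consecutive orders in $P$, using the principal arguments as increments, and extend by constants.

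The restriction of $\hat\varphi$ to $(0,\infty)$ is an arbitrary complex test function. Distinct powers of $\omega$, together with $\omega^{-c}\log\omega$, are linearly independent. We can thus choose $\varphi\in\mathcal V$ with

$$m(c)=\mathrm e^{\mathrm j\Phi(c+1)},\qquad m'(c)=0,\qquad m(\gamma_i-1)=0\ \text{ whenever }\beta_i\ne1.$$

Then $\bar u_im(c)=\mathrm e^{\mathrm j\xi_i}$, where $\xi_i=\Phi(c+1)-\Phi(\gamma_i)$. We have $\xi_i=0$ if $\beta_i=1$, and $|\xi_i|<\frac\pi2|1-\beta_i|$ otherwise. In particular, $\varphi\in\mathcal V_0$. We now check (15).

- If $\beta_i\in\{0,2\}$, the quantity equals $\cos\xi_i>0$.
- If $0<\beta_i<1$, then $\cos(\xi_i\mp\pi\beta_i/2)$ and $\Gamma(1-\beta_i)$ are positive. If $1<\beta_i<2$, both are negative. In either case, (16) gives $S^\pm_{\beta_i}v_i>0$.
- If $\beta_i=1$, differentiating (16) at $\beta=1$ gives $S_1^\pm v_i=\pi/2$.

Hence $\int\mathrm T\varphi\,\mathrm d\mu>0$, which is the desired contradiction. ∎

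### D. Proof of Theorem 2

We call a set of knots $X$ *$R$-separated* if it is partitioned into clusters at mutual distances at least $R\ge1$. A half-open interval of length $R$ then contains at most $Q$ knots. Summing over the knots, we get, for every $t$,

$$\sum_x(1+|t-x|)^{-2}\le4Q,\qquad\sum_{|x-t|\ge R/2}(1+|t-x|)^{-2}\le10QR^{-2}.\tag{17}$$

When $X$ is infinite, we allow certificates to be series of elements of $\mathcal V$, to which $\mathrm I_i$ is applied termwise. By (17), the series below and their first three derivatives converge locally uniformly.

*1) Interpolation:* Fix an even, smooth, nonzero function $W\ge0$ supported in $\{1\le|\omega|\le2\}$. An index $p$ consists of a knot $(i,\epsilon,x)$ and an integer $l\in\{0,1\}$. Set

$$\Lambda_p\varphi=(\mathrm I_i\varphi)^{(l)}(x),\qquad e_p(\omega)=(\mathrm j\omega)^l\mathrm e^{\mathrm j\omega x}\big/\,\overline{\hat L_i(\omega)},\qquad\hat\psi_p=W\bar e_p.$$

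Each $\psi_p$ is the translate to $x$ of one of $2Q$ fixed elements of $\mathcal V$.

*Lemma 3:* There are constants $R_0,A_0$ such that, for every $R_0$-separated $X$, the matrix $G_{pq}=\Lambda_p\psi_q$ is invertible on $\ell_\infty$, with $\|G^{-1}\|\le A_0$.

*Proof:* The entry $G_{pq}=\frac1{2\pi}\int We_p\bar e_q$ is real. For fixed orders and derivative indices, it is a Schwartz function of the difference of the two locations.

First consider a single cluster. We claim that its Gram matrix is positive definite. If a real combination of the $e_p$ vanishes on the support of $W$, it vanishes for all $\omega>0$ by analyticity. The functions $\omega^\sigma\mathrm e^{\mathrm j\omega x}$ with distinct pairs $(\sigma,x)$ are linearly independent over $\mathbb C$. Two indices can share such a pair only if one has order $\gamma$ and $l=0$, while the other has order $\gamma+1$ and $l=1$. Their coefficients are then $\pm\bar u$ and $\pm\mathrm j\bar u'$. These are independent over $\mathbb R$, since $|\operatorname{Arg}(u'\bar u)|<\pi/2$. This proves the claim.

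Next, the least eigenvalue is bounded below uniformly over all clusters. Indeed, any sequence of clusters has a subsequence with fixed orders and signs, along which each difference of locations converges in $[-\infty,\infty]$. The matrices then converge to a block-diagonal matrix whose blocks are Gram matrices of clusters. This limit is positive definite.

Finally, for an $R$-separated set, the diagonal blocks have size at most $2Q$ and uniformly bounded inverses. By (17), the rest of $G$ has norm $O(R^{-2})$ on $\ell_\infty$. A Neumann series completes the proof. ∎

*2) Gluing:*

*Lemma 4:* Given $\boldsymbol\alpha$ and $B$, there are $h\in(0,1)$, $R>\max(2,R_0)$, and $B'$ with the following property. Let $X$ be $R$-separated. Suppose that each of its clusters $Y$ has an $(\boldsymbol\alpha,B)$-certificate $\varphi_Y$ after its knots are moved by at most $h$. Then $X$ has an $(\boldsymbol\alpha,B')$-certificate of the form $\varphi=\sum_Y\varphi_Y+\sum_qz_q\psi_q$.

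*Proof:* Implied constants depend only on $\boldsymbol\alpha$, $B$, and the operators. Write $\zeta=h+R^{-2}$ and $\eta_{i,Y}=\mathrm I_i\varphi_Y$.

Suppose that the knot $(i,\epsilon,x)\in Y$ is moved to $\tilde x$. By (C3),

$$\epsilon\eta_{i,Y}(\tilde x)=\alpha_i,\qquad\eta_{i,Y}'(\tilde x)=0,\qquad\epsilon\eta_{i,Y}''(\tilde x)\le-2/B.$$

By (C2), the first three derivatives of $\eta_{i,Y}$ are bounded by $BQ$. Hence there is $r_0\in(0,1)$, depending only on $\boldsymbol\alpha$, $B$, and $Q$, such that

$$\epsilon\eta_{i,Y}(t)\ge\alpha_i/2,\qquad\epsilon\eta_{i,Y}''(t)\le-1/B\qquad(|t-\tilde x|\le2r_0).\tag{18}$$

Take $h\le r_0/2$. The function $\sum_Y\varphi_Y$ satisfies the conditions $\mathrm I_i\varphi(x)=\epsilon\alpha_i$ and $(\mathrm I_i\varphi)'(x)=0$ up to errors $O(\zeta)$. By Lemma 3, a unique bounded family $(z_q)$ makes them exact, and $\|z\|_\infty=O(\zeta)$. Let $\eta_i=\mathrm I_i\varphi$. If $Y$ is a cluster nearest to $t$, then (17) gives

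$$\eta_i^{(l)}(t)=\eta_{i,Y}^{(l)}(t)+O(\zeta),\qquad0\le l\le2.$$

Now take $\zeta$ small. Within distance $r_0$ of a knot $(i,\epsilon,x)$, (18) gives $\epsilon\eta_i>0$ and $\epsilon\eta_i''\le-1/(2B)$. There, we obtain

$$|\eta_i(t)|\le\alpha_i-\frac{(t-x)^2}{4B}.$$

If instead $\operatorname{dist}(t,X_i)\ge r_0$, then (C3) for $\varphi_Y$ gives

$$|\eta_i(t)|\le\alpha_i-\frac{r_0^2}{4B}+O(\zeta)\le\alpha_i-\frac{r_0^2}{8B}.$$

This proves (C3) for a suitable $B'$. Conditions (C1) and (C2) follow from the form of $\varphi$ and the bound on $z$. ∎

*3) Common Weights for All Clusters:*

*Lemma 5:* There are $\boldsymbol\alpha^\star$ and $B^\star$ such that every cluster has an $(\boldsymbol\alpha^\star,B^\star)$-certificate.

*Proof:* We use two operations. First, if $\varphi$ certifies the dilated set $bY$ with weights $\alpha_i$, then $\varphi(b\,\cdot)$ certifies $Y$ with weights $b^{-\gamma_i}\alpha_i$. Second, a positive combination of $Q$ certificates for $Y$ certifies $Y$ with the same combination of weights. In both cases, the constant $B$ stays bounded when the dilation factors and coefficients stay in a compact subset of $(0,\infty)$.

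We also need the following fact. For each $A\ge1$, there are positive numbers $\omega_1,\dots,\omega_Q$ and $\bar\alpha_1,\dots,\bar\alpha_Q$ such that, for every matrix with entries $m_{in}\in[1/A,A]$, the system

$$\sum_{n=1}^Qc_n\,m_{in}\,\omega_n^{-\gamma_i}=\bar\alpha_i\qquad(1\le i\le Q)\tag{19}$$

has a solution with all $c_n$ in a fixed compact subset of $(0,\infty)$.

To see this, take $\omega_n=\mathrm e^{-2\tau\gamma_n}$, $\bar\alpha_i=\mathrm e^{\tau\gamma_i^2}$, and $c_n=\mathrm e^{-\tau\gamma_n^2}\tilde c_n$. The system becomes

$$\sum_nm_{in}\mathrm e^{-\tau(\gamma_i-\gamma_n)^2}\tilde c_n=1.$$

Its off-diagonal entries tend uniformly to zero as $\tau\to\infty$. For a large $\tau$ depending only on $A$ and the orders, we get $\tilde c_n\in[1/(2A),2A]$.

There are finitely many clusters located at the origin, and Lemma 1 provides a certificate for each. Choose $A$ so that all their weights lie in $[1/A,A]$. For each of these clusters, combine the $Q$ dilates of its certificate according to (19), with $m_{in}$ equal to its $i$th weight. All clusters concentrated at one point then have certificates with the same weights $\boldsymbol\alpha^0$ and the same constant.

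Apply Lemma 4 to these data to obtain $h$, $R$, and $B'$. Call a cluster *good* if none of its pairwise distances lies in $(h,R)$. Since $2h<R$, the relation $|x-x'|\le h$ partitions a good cluster into groups at mutual distances at least $R$. Moving each group to one of its points, we see that every good cluster has an $(\boldsymbol\alpha^0,B')$-certificate.

Let $\mathcal T=\{(R/h)^q:q=0,\dots,Q^2\}$. Choose a new $A$ such that $\alpha_i^0t^{-\gamma_i}\in[1/A,A]$ for all $i$ and all $t\in\mathcal T$. Let $\omega_n$ and $\bar\alpha_i$ be the corresponding numbers in (19).

Let $Y$ be any cluster, and fix $n$. For each pairwise distance $d$ in $Y$, at most one $t\in\mathcal T$ satisfies $t\omega_nd\in(h,R)$. There are fewer than $Q^2$ distances, so $t_n\omega_nY$ is good for some $t_n\in\mathcal T$. By dilation, $Y$ has a certificate with weights $\alpha_i^0t_n^{-\gamma_i}\omega_n^{-\gamma_i}$. Combining these $Q$ certificates by (19) gives the weights $\boldsymbol\alpha^\star=\bar{\boldsymbol\alpha}$. Only finitely many dilation factors occur, so the constant is independent of $Y$. ∎

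*4) The Periodic Certificate:* Let $R$ and $B'$ now denote the constants of Lemma 4 for $(\boldsymbol\alpha^\star,B^\star)$. Set

$$C_0=QRB',\qquad\kappa_i=\alpha_i^\star(B')^{\gamma_i},\qquad\Omega=N/B'.$$

Then $\alpha_i=\alpha_i^\star\Omega^{-\gamma_i}$. From here on, implied constants depend only on the operators.

Lift the knots of $s$ to $\mathbb R$ and dilate them by $\Omega$. In the resulting periodic set, distinct incompatible knots are at least $\Omega\Delta(s)\ge QR$ apart. Cut this set at every gap of length at least $R$. No group has more than $Q$ knots, since $Q+1$ consecutive ones would span less than $QR$ and include two of the same order. Each group therefore has diameter less than $QR$ and is a cluster.

Choose the certificates of Lemma 5 periodically and apply Lemma 4. The coefficients $z_q$ are periodic by uniqueness, so the result is the periodization of an element of $\mathcal V$. We undo the dilation and use Poisson summation. This gives a zero-mean trigonometric polynomial $\varphi$ of degree at most $B'\Omega=N$, with $\|\varphi\|_\infty=O(1)$, such that

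$$\mathrm I_i\varphi(x)=\epsilon\alpha_i\ \text{ at the knots},\qquad|\mathrm I_i\varphi|\le\alpha_i-c_0N^{-\gamma_i}d_i^2,\tag{20}$$

where $c_0>0$ depends only on the operators. If $s$ has no knots, we take $\varphi=0$.

*5) The Error Estimate:* Let $(w_i)$ be the spline decomposition of $s$, and let $(w_i')$ be any decomposition of a signal $f$. By (20), we have $\langle s,\varphi\rangle=\sum_i\alpha_i\|w_i\|_{\mathcal M}$ and

$$\mathcal D:=\sum_i\alpha_i\|w_i'\|_{\mathcal M}-\langle f,\varphi\rangle\ \ge\ c_0\sum_iN^{-\gamma_i}\int d_i^2\,\mathrm d|w_i'|.\tag{21}$$

Taking $f=s$ shows that $\mathcal R(s)=\langle s,\varphi\rangle$.

Let $\sigma_{i,x}$ be the sign of $w_i'(I_x)-a_{i,x}$. Lemma 3 and the same periodization give a zero-mean trigonometric polynomial $\chi$ of degree at most $2\Omega\le N$ such that

$$\mathrm I_i\chi(x)=\Omega^{-\gamma_i}\sigma_{i,x},\qquad(\mathrm I_i\chi)'(x)=0\qquad(x\in X_i).$$

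By (17), $\|\chi\|_\infty=O(1)$ and $\|(\mathrm I_i\chi)^{(l)}\|_\infty=O(N^{l-\gamma_i})$ for $l\le2$. For each $i$, the intervals $I_x$, $x\in X_i$, are disjoint because $C_0>2$. Taylor's formula yields

$$\Big|\mathrm I_i\chi-\Omega^{-\gamma_i}\sum_{x\in X_i}\sigma_{i,x}\mathbb 1_{I_x}\Big|=O(N^{-\gamma_i}d_i^2).$$

We integrate the function inside the absolute value against $w_i'-w_i$ and sum over $i$. Since $d_i$ vanishes on $X_i$, (21) shows that the amplitude terms of (8) add up to $O(|\langle f-s,\chi\rangle|+\mathcal D)$. Hence

$$\mathcal E(w')=O\big(\mathcal D+\|\boldsymbol\nu_N(f-s)\|_2\big).\tag{22}$$

If $(w_i')$ is an optimal decomposition of a solution $f$ of (6), both terms on the right vanish. Thus $w_i'=w_i$ for all $i$. Since the mean is measured, $f=s$. This proves Item 1.

For Item 2, let $e=\|\boldsymbol\nu_N(f)-\mathbf y\|_2$, so that $\|\boldsymbol\nu_N(f-s)\|_2\le e+\lambda$. Optimality gives $e^2+\lambda\mathcal R(f)\le\lambda^2+\lambda\mathcal R(s)$. Therefore,

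$$e^2+\lambda\mathcal D\le\lambda^2+\lambda\langle s-f,\varphi\rangle=O(\lambda(e+\lambda)).$$

Since $\mathcal D\ge0$, both $e$ and $\mathcal D$ are $O(\lambda)$. The claim follows from (22). ∎

### E. Proof of Corollary 1

By Table I, (9) says exactly that coinciding knots are compatible. The periodic case is therefore Theorem 1. We turn to the real line.

*1) Necessity:* On $\mathbb R$, the decompositions of $f$ are defined by the weak\*-closed condition $\mathrm D^{\gamma_Q}f=\sum_i\mathrm D^{\gamma_Q-\gamma_i}w_i$. Weak\*-continuity gives $\boldsymbol\nu(\mathrm L_i^{-1}w)=\int\mathbf g_i\,\mathrm dw$, where $\mathbf g_i$ is continuous and vanishes at infinity, and $\mathrm L_i^{-1}$ is the stable right inverse of [2] (see [1, Lemma 1]).

The proofs of Items 2–4 of Proposition 1 carry over, with polynomials of degree less than $\gamma_Q$ in place of constants and with $\mathbf 0$ added to the compact set in Item 2. For a unique solution $s$, they provide functions $\eta_i\in C_0(\mathbb R)$ with $|\eta_i|\le\alpha_i$ and $\eta_i(x)=\epsilon\alpha_i$ at the knots.

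By (10), $\ell$ vanishes on those polynomials. Hence $\ell(f)=\int\eta_i\,\mathrm D^{\gamma_i}f$ for every $f\in C_c^\infty(\mathbb R)$ and every $i$. For $r=\gamma_{i'}-\gamma_i>0$, the distribution $\eta_i-(-\mathrm D)^r\eta_{i'}$ is thus a polynomial. It is zero, because its convolution with any test function vanishes at infinity. In particular, $\eta_{i'}\in C^r$.

At a knot $(i',\epsilon',x)$, the function $\epsilon'\eta_{i'}$ is maximal. Therefore,

$$\eta_i(x)=0\ \text{ if }r=1,\qquad\epsilon'\eta_i(x)\le0\ \text{ if }r=2.\tag{23}$$

This excludes an incompatible knot of order $\gamma_i$ at $x$.

*2) Sufficiency:* Under (9), the distances between distinct incompatible knots are bounded below. For $\Omega$ large, Step 4 of Appendix D applies to the finite set of knots, without periodization. It gives a certificate $\varphi\in\mathcal V$ for some weights.

As measurements, we take $\varphi$, the finitely many functions $\psi_q(\Omega\,\cdot)$, and $\gamma_Q$ Schwartz functions that separate the polynomials of degree less than $\gamma_Q$. Let $(w_i')$ be an optimal decomposition of a solution $f$ of (6). Then

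$$\sum_i\alpha_i\|w_i'\|_{\mathcal M}\le\sum_i\alpha_i\|w_i\|_{\mathcal M}=\langle s,\varphi\rangle=\sum_i\int\mathrm I_i\varphi\,\mathrm dw_i'.$$

By (C3), $w_i'$ is supported in $X_i$. By Lemma 3, some combination of the measurements isolates each amplitude, so $w_i'=w_i$. Thus $f-s$ is a polynomial of degree less than $\gamma_Q$, and the last measurements force it to vanish. Item 4 of Proposition 1 completes the proof. ∎

### F. Proof of Proposition 2

*Item 1.* With $\boldsymbol\nu=\boldsymbol\nu_N$, the functions $\eta_i$ of Proposition 1 are trigonometric polynomials of degree at most $N$. We use the lemma of M. Riesz [20, Section 5.1]: if such a real polynomial satisfies $v(x)=\|v\|_\infty$, then $v(x+t)\ge\|v\|_\infty\cos(Nt)$ for $|t|\le\pi/N$.

Apply it to $v=\epsilon\eta_i$ at a knot $(i,\epsilon,x)$. At a knot of the same order and opposite sign, $v=-\|v\|_\infty$, so the distance is at least $\pi/N$. Since the $\eta_i$ have zero mean, (7) gives $\eta_i=(-\mathrm D)^r\eta_{i'}$, and (23) holds. Hence $v\le0$ at any incompatible knot of higher order, and the distance is at least $\pi/(2N)$.

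*Item 2.* Let $s^*$ be a sparse solution with $K^*$ knots. By Theorem 1, $s^*\ne s$. The two signals have the same mean, so their spline decompositions differ. For $k\ge1$,

$$(\mathrm jk)^{\gamma_Q}(\hat s^*[k]-\hat s[k])=\sum_xp_x(k)\mathrm e^{-\mathrm jkx},$$

where there are at most $K+K^*$ locations and the polynomials $p_x$, not all zero, have degree at most $\gamma_Q-\gamma_1$. This nonzero sequence satisfies a linear recurrence of order at most $(\gamma_Q-\gamma_1+1)(K+K^*)$. It vanishes for $k=1,\dots,N$, so that order must exceed $N$. ∎
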